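# The Exact Simulation Cost of Reducing State Abstraction Loss in Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A state abstraction turns a Markov decision process (MDP) into a partially observable one (POMDP). Bai, Srivastava and Russell showed that the action optimal for this POMDP loses at most $2He$, where $H$ is the horizon and $e$ is the aggregation error. Under the same hypothesis on the abstraction, we show that for long horizons the constant $2$ can be replaced by any $\delta\in(0,1)$, and we determine what this costs. With $K$ actions, fixed $e$ and $o(H)$ abstract states, $\exp((c_K(\delta)+o(1))H)$ simulator calls are necessary and sufficient for loss $\delta He$. Here $c_K$ is an explicit rate–distortion function. With two actions, a quarter of the earlier loss bound costs about $1.09^H$ calls. The upper bound allows arbitrary stochastic transitions and any number of ground states, extends to discounting, and controls the loss of the whole episode. It rests on a planner that competes with every policy within Kullback–Leibler divergence $B$ of a reference policy using $\exp(B+o(H))$ calls.

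## 1. Introduction

Online planners for MDPs choose an action by simulating possible futures of the current state. Their cost grows exponentially with the depth of the search, and stochastic transitions add to the branching. State abstraction reduces this branching by merging states, at some loss in the quality of the decision.

Bai, Srivastava and Russell (2017) treat abstract states as the observations of a POMDP. Their performance theorem assumes that each abstract state has an action that is $e$-optimal in all of its ground states. It concludes that the action optimal for the POMDP has error at most $2He$ in the undiscounted case. This guarantee concerns the exact solution of a tree with $K^H$ action sequences. It does not say how many simulations such a loss requires, or how much smaller the loss can be made with a given budget.

In this paper, we answer both questions on the exponential scale. The number of simulator calls needed for loss $\delta He$ is $\exp((c_K(\delta)+o(1))H)$, where

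$$
c_K(\delta)=\begin{cases}\log\dfrac{K}{1+\delta}+\delta\log\dfrac{K\delta}{(K-1)(1+\delta)}, & 0<\delta\le\frac1{K-1},\\[2mm] (1-\delta)\log(K-1), & \frac1{K-1}\le\delta\le1.\end{cases}\tag{1}
$$

For $K=2$, the losses $He/2$, $He/4$ and $He/10$ cost about $1.09^H$, $1.27^H$ and $1.53^H$ calls. The loss $(1+o(1))He$ has subexponential cost for every $K$.

Our contributions are: 1) a planner that attains this trade-off in all stochastic MDPs; and 2) a matching lower bound for all planners. The results are asymptotic in $H$. The planner must differ from the POMDP solution, which can itself lose almost $He$ (Section 2.2).

Section 2 fixes the setting and Section 3 discusses related work. Section 4 describes the planner, Section 5 proves the bounds, and Section 6 concludes.

## 2. Background

### 2.1 MDPs and Simulators

We consider an MDP with countable state space $S$, action set $A$ of size $K\ge2$, discount $\gamma\in(0,1]$, horizon $H$ and current state $s_0$. The discounted return of every trajectory from $s_0$ is assumed to lie in $[0,H]$, as it does for rewards in $[0,1]$. Let $V_d$ and $Q_d$ be the optimal values at depth $d$. The *action-value error* of $a$ is
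$$E(a)=V_0(s_0)-Q_0(s_0,a).$$

A simulator call at $(s,a)$ returns the reward and an independent successor. Our planner calls the simulator only at states it has already encountered. Our lower bound allows calls anywhere. Logarithms are natural, $x_+=\max(x,0)$, and $e$ always denotes the aggregation error.

### 2.2 State Abstraction

**Definition 1** (Aggregation Error). *An abstraction $\varphi:S\to X$ has aggregation error at most $e$ if some map $\sigma:X\to A$ satisfies $V_d(s)-Q_d(s,\sigma(\varphi(s)))\le e$ for all $s$ and all $d<H$.*

The planner knows $\varphi$ but not $\sigma$. Read literally, Definition 7 of Bai et al. (2017) requires $\sigma$ to be constant. Our upper bound does not need this, and our lower bound satisfies it.

Theorem 2 of Bai et al. states that the action $a^*$ optimal for the abstract POMDP has $E(a^*)\le2He$ if $\gamma=1$, and $E(a^*)\le2\gamma e(1-\gamma^H)/(1-\gamma)$ otherwise. Both bounds are at least $2\Gamma e$, where $\Gamma=\sum_{d=1}^{H-1}\gamma^d$.

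An elementary example shows that $a^*$ can lose almost $\Gamma e$. Take one abstract state, fix a small $p\ge e$, and let $b=(1-p)e/p$. In a chain of states, action $0$ pays $b$. Each state carries a fresh coin that determines whether the other actions pay $b+e$ (probability $1-p$) or $0$. Every abstract policy earns $b$ per step on average, whereas a ground policy can earn $b+(1-p)e$. At the root, let action $0$ enter this chain, and let the other actions secure slightly more than $b$ per step. Then $E(a^*)$ is arbitrarily close to $(1-p)\Gamma e$.

## 3. Related Work

Hostetler, Fern and Dietterich (2014) bounded the loss of aggregated expectimax search in terms of an abstraction error and a weighting error. Their criterion inspired Definition 1. Their later work (2017) analyzes sampled abstract trees and refines the abstraction during search. These papers and that of Bai et al. are the closest to ours. They do not determine the smallest loss attainable with a given budget. Recent work includes loss bounds for adaptive aggregation (Guan, Maity, & Tsiotras, 2026) and finite-time analysis of tree search in POMDPs (Kong & Indelman, 2026).

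Kearns, Mansour and Ng (2002) showed that planning cost need not depend on $|S|$. They proved a lower bound by hiding a reward at a leaf, and ours is a graded version of that construction. The multilevel estimator of Beck, Jentzen, Kleinberg and Kruse (2023), as developed by Belomestny (2026), evaluates $H$ binary decisions to fixed normalized accuracy with $\exp(O(H))$ calls. We identify the constant in the exponent at every level of abstraction loss.

The principle that about $\exp(\mathrm{KL})$ samples are needed to imitate one distribution by another is known from importance sampling (Chatterjee & Diaconis, 2018). Related coverage conditions govern best-of-$N$ selection (Huang et al., 2025). Selecting the best sampled trajectory fails in a stochastic MDP, since it rewards lucky transitions.

Our planner borrows several tools:

- Its policy update is reward-weighted regression, whose monotonicity is known (Dayan & Hinton, 1997; Štrupl et al., 2022).
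- It mixes in a uniform distribution, as in the fixed-share algorithm (Herbster & Warmuth, 1998).
- It samples the update by a Bernoulli race (Dughmi et al., 2017) over nested rollouts (Cazenave, 2009).
- Its analysis uses the tilted channels of rate–distortion theory (Blahut, 1972) and a budget-tracking argument in the spirit of Blackwell (1956).

We prove all the properties of these tools that we need.

## 4. The Main Approach

### 4.1 State Abstraction as a Family of Reference Policies

Fix a state and a depth. Write $0$ for the action recommended by $\sigma$, and let $x$ be an optimal action. Define
$$\Delta(x,a)=\begin{cases}0,&a=x,\\1,&a=0\ne x,\\\infty,&\text{otherwise.}\end{cases}$$
An action with finite $\Delta(x,a)$ loses at most $e\Delta(x,a)$. For $\nu\ge0$, put $\lambda=\exp(-\nu)$, with the convention $\lambda^\infty=0$, and let

$$g(\nu)=\min\{\nu,\ \log(K-(K-1)\lambda)\}.$$

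The function $g$ is concave, nondecreasing, $1$-Lipschitz and at most $\log K$.

We define a reference distribution $q_\nu$ on actions. If $(K-1)\lambda\ge1$, it is the point mass at $0$. Otherwise,
$$q_\nu(0)=\frac1{K-(K-1)\lambda},\qquad q_\nu(a)=(1-\lambda)q_\nu(0)\quad(a\neq0).$$
In either case, $\sum_aq_\nu(a)\lambda^{\Delta(x,a)}\ge\exp(-g(\nu))$ for every $x$. The tilted distribution $\pi_\nu(a)\propto q_\nu(a)\lambda^{\Delta(x,a)}$ therefore satisfies

$$\mathrm{KL}(\pi_\nu\|q_\nu)+\nu\,\mathbb E_{a\sim\pi_\nu}\Delta(x,a)\le g(\nu).\tag{2}$$

Given $\sigma$, the planner can sample from $q_\nu$. The distribution $\pi_\nu$ depends on the unknown $x$ and appears only in the analysis. The cost exponent for loss $eD$ will be

$$\rho(D)=\sup_{\mu\ge0}\Big\{\sum_{d=1}^{H-1}g(\mu\gamma^d)-\mu D\Big\}.\tag{3}$$

Since $g(\nu)\le\nu$, we have $\rho(\Gamma)=0$.

### 4.2 Rejection Sampling above a Rising Baseline

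In a *payoff problem*, a node records its whole history, and the only reward is a payoff in $[0,1]$ at depth $H$. An MDP becomes a payoff problem when its return is divided by $H$. Set

$$L=\lceil\log H\rceil,\quad m=L^2,\quad \ell=L^3,\quad \xi=L^{-2},\quad\beta=H^{-3}.$$

The depths $0,\ell,2\ell,\dots$ and $H$ are *boundaries*, and they divide the horizon into *blocks*. Let $\mathcal Q$ be a family of at most $H^2$ reference policies from which the planner can sample.

**Definition 2** (Divergence Budget). *A policy $\pi$ has budget $B$ if, at each boundary node, one can choose $q\in\mathcal Q$ for the next block so that every trajectory of $\pi$ satisfies $\sum_{d<H}\mathrm{KL}(\pi(\cdot|s_d)\|q(\cdot|s_d))\le B$.*

The procedure **Search** takes $\varepsilon\in(0,1)$ and $0\le B\le KH$. It uses the constants

$$J=\Big\lceil\tfrac{2(K+1)}\varepsilon\log\tfrac{10}\varepsilon\Big\rceil,\quad \Theta=4\exp(J),\quad Z=\Theta+4,$$
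$$\kappa=\exp(-\Lambda-J^2-J-2),\quad f=\kappa\exp(-J).$$

Here $\Lambda\ge J^2+J$ depends only on $K$ and $\varepsilon$, and is fixed in Lemma 1. Put $B'=B+\varepsilon H/2$. Let $\tau$ be the least multiple of $m$ with $\Lambda J\tau\ge B'$, and set $T=J\tau$ and $\eta_t=\exp(-t/\tau)$. Both $\tau$ and $T$ have order $H$, and $T\le H$ for large $H$. There are $T$ *rounds*, and round $t$ belongs to *epoch* $\lfloor t/m\rfloor$.

A *mode* is a triple $(q,\hat w,\hat\theta)$ with $q\in\mathcal Q$, $\hat w\in\xi\mathbb Z\cap[-1,1]$ and $\hat\theta\in\xi\mathbb Z\cap[4,\Theta+1]$. It has a rising baseline and, in each epoch $k$, a floor:

$$\hat Y_t=\hat w-\hat\theta\eta_t,\qquad F^k=\hat Y_{(k+1)m}+2f.$$

In each round, a mode reweights actions by the amount by which their rollouts exceed the baseline. Outcomes below the floor are raised to the floor, and the expected raise is subtracted as a premium. This keeps acceptance probabilities positive while nearly preserving expected values.

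Each simulator call creates a new node. A node $s$ stores *labels*, each computed once, when first needed:

- values $U^k(s)$, shared by all modes;
- premiums $I^k(s,a)$, one for each mode.

We add an action *stop*. In a given mode, the pair $(s,a)$ is *live* in epoch $k$ if $a\ne\text{stop}$ and
$$U^i(s)\ge F^i\quad\text{and}\quad I^i(s,a)\le f/\ell\qquad\text{for all }i\le k.$$

**Algorithm 1: Sampling within one mode**

```
Rollout_t(s, a)                        [k = floor(t/m)]
  if (s,a) is not live in epoch k: return max(U^k(s), F^k)
  s' <- Simulate(s, a)
  if s' is at a boundary: return max(U^k(s'), F^k) - I^k(s,a)
  return Rollout_t(s', Draw_t(s')) - I^k(s,a)

Draw_t(s)
  with probability β: return a uniform element of A ∪ {stop}
  if t = 0: return a sample from q(.|s)
  repeat
    a <- Draw_{t-1}(s);  r <- Rollout_{t-1}(s, a)
    with probability min(1, (r - Ŷ_{t-1})/Z): return a
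```

Every average below uses $H^9$ fresh samples. At depth $H$, $U^k$ is the payoff for every $k\geq 0$. Elsewhere $U^0=0$. The premium $I^k(s,a)$ is the average of $(F^k-U^k(s'))_+$ over successors of $(s,a)$. The value $U^{k+1}(s)$ is the largest of the following candidates:

1. $U^k(s)$;
2. for each $a\in A$, $\beta$ plus the average of $U^k(s')$ over successors of $(s,a)$;
3. for each $a\in A$ and each mode, $\beta$ plus the average of $\mathrm{Rollout}_{(k+1)m-1}(s,a)-(F^k-U^k(s))_+$.

The maximizing candidate is stored with the label. **Search** returns $U=U^{T/m}(s_0)$.

It also defines a policy, which starts at $s_0$ with index $T/m$. At a node with index $k+1$, the policy carries out the maximizing candidate for $U^{k+1}$. That is, it stays at the node, takes one action, or performs the rollout in the real environment. It then continues with index $k$. At index $0$ it acts arbitrarily.

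### 4.3 The Main Algorithm

The planner takes a target $D\ge0$ and an accuracy $\varepsilon$. For a candidate map $\sigma:X\to A$, let $\mathcal Q_\sigma$ contain one policy for each multiple $\mu$ of $1/H$ in $[0,H^{1/4}]$. This policy samples from $q_{\mu\gamma^d}$ at depth $d$, with $\sigma(\varphi(s))$ in the role of action $0$.

For each $\sigma$ and each $a\in A$, the planner runs **Search** on the payoff problem in which every first action has the effect of $a$. It uses the family $\mathcal Q_\sigma$, the budget $B=\rho(D)+H^{3/4}$ and the accuracy $\varepsilon/2$. It returns the action and the policy of the run with the largest $U$.

## 5. Theoretical Results

Throughout this section, $H$ is sufficiently large in terms of $K$ and $\varepsilon$. The terms $O(\cdot)$ and $o(\cdot)$ are uniform in everything except $K$ and $\varepsilon$.

### 5.1 Optimality Results within a Divergence Budget

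The *ideal version* of **Search** clips each empirical average to within $\beta$ of its conditional mean. It is used only in the analysis.

**Theorem 1.** *Search and its policy together make at most $\exp(B+\varepsilon H)$ simulator calls in expectation. They agree with their ideal versions with probability at least $1-\exp(-H^2)$. In the ideal version, for every realization of the root's labels:*

*(a) the returned policy has conditional expected payoff at least $U-1/H$;*

*(b) every policy with budget $B$ has expected payoff at most $U+\varepsilon$.*

We prove the theorem through four lemmas. The labels of a node are computed from descendants created for that purpose alone. We may therefore regard all labels as drawn when the node is created. Given the node's history, they are independent of subsequent transitions. Conditioning on a node includes conditioning on its labels.

**Lemma 1** (Cost). *For a suitable constant $\Lambda$, the cost and agreement claims of Theorem 1 hold.*

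*Proof.* A rollout subtracts at most $\ell$ premiums, each at most $f/\ell$. In both versions, therefore,

$$\mathrm{Rollout}_t(s,a)\ge F^{\lfloor t/m\rfloor}-f\ge\hat Y_t+f.\tag{4}$$

Each trial of Draw thus succeeds with probability at least $f/Z$. Put

$$y=\exp(\varepsilon/8),\quad \alpha=\frac Zf\Big(1+\frac3{y-1}\Big),\quad N(t,h)=y^h\alpha^tW^{\lfloor t/m\rfloor+1},$$

where $W$ is a sufficiently large fixed power of $H$. For a node with $h$ steps remaining, we prove the following bounds on expected cost by induction on $t$:

- its labels through epoch $\lfloor t/m\rfloor$ cost at most $N(t,h)$;
- given those labels, $\mathrm{Draw}_t$ costs at most $N(t,h)$;
- given those labels, $\mathrm{Rollout}_t$ costs at most $3N(t,h)/(y-1)$.

Epoch $0$ needs polynomially many calls. For $k\ge1$, the value $U^k$ needs polynomially many labels of earlier epochs and rollouts of round $km-1$. The premiums $I^k$ need $U^k$, but not $I^k$, at polynomially many successors. The total is at most $W\,N(km-1,h)\le N(km,h)$, which gives the first bound.

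The second bound follows from Wald's identity and the bounds for round $t-1$. For the third, a rollout creates at most one node at each remaining height $h'<h$. It pays at most $3N(t,h')$ for that node's creation, labels and draw. Summing over $h'$ gives the bound.

Planning and acting together cost $O(H)N(T,H)$. We have $\log\alpha=\Lambda+C$, where $C$ depends on $K$ and $\varepsilon$ but not on $\Lambda$. Hence

$$\log N(T,H)\le\varepsilon H/8+B'(1+C/\Lambda)+o(H).$$

Taking $\Lambda\ge8(K+1)C/\varepsilon$ makes this at most $B+3\varepsilon H/4+o(H)$.

In the ideal version, the samples in each average have range $O(1)$, since $0\le U^k\le2$ (shown below without using this lemma). By Hoeffding's inequality, each average is clipped with conditional probability $\exp(-\Omega(H^3))$. The expected number of averages is $\exp(O(H))$, so a union bound proves agreement. □

From now on we work with the ideal version. Write $U_t=U^{\lfloor t/m\rfloor}$, with $U_t=0$ for $t<0$. This sequence is nondecreasing. Sums over $t$ run over $0\le t<T$.

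Fix a mode and a block. For a node $s$ before the end of the block, let $p_t(\cdot|s)$ be the law of $\mathrm{Draw}_t(s)$. With $k=\lfloor t/m\rfloor$, define

$$\mathsf Q_t(s,a)=\mathbb E\,\mathrm{Rollout}_t(s,a)-(F^k-U^k(s))_+,\qquad \mathsf V_t(s)=\sum_ap_t(a|s)\mathsf Q_t(s,a).$$

At the end of the block, put $\mathsf V_t=U_t$. The premium is within $\beta$ of the expected raise, so

$$\mathsf Q_t(s,a)=U_t(s)\ \text{ if $(s,a)$ is not live},\qquad |\mathsf Q_t(s,a)-\mathbb E\mathsf V_t(s')|\le\beta\ \text{ if it is live}.\tag{5}$$

Thus $\mathsf Q_t(s,a)$ is within $\ell\beta$ of the expected value of $U_t$ at the node where the rollout ends.

The label $U^{k+1}(s)$ is at least the mean estimated by each candidate. It exceeds the mean estimated by the maximizing candidate by at most $2\beta$. By induction, the policy started at $s$ with index $k$ earns at least $U^k(s)-k(\ell+2)\beta$. This proves Theorem 1(a), and it shows that $0\le U^k\le2$.

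It follows that rollouts are at most $2$ and that the minimum in Draw is inactive. Let $x_t(a)$ be the logarithm of the ratio of $\mathbb E\,\mathrm{Rollout}_t(s,a)-\hat Y_t$ to its average under $p_t$. Omitting $s$, rejection sampling gives
$$p_{t+1}(a)=(1-\beta)p_t(a)\exp(x_t(a))+\frac\beta{K+1}.$$
In particular,

$$x_t(a)\le\log p_{t+1}(a)-\log p_t(a)+2\beta,\qquad|\log p_t(a)|=O(L).\tag{6}$$

**Lemma 2** (One Node). *At each node before the end of the block:*

*(i) the sequence $\mathsf V_t$ has total variation $O(1)$, and $\sum_t(\mathsf V_t-U_t)_+=O(m)$;*

*(ii) $\sum_t(U_t-\mathsf V_t)_+=O(L\sqrt H)$;*

*(iii) if $a$ is live in all rounds and $Y_t-\hat Y_t$ is a monotone sequence in $[0,6\xi]$, then $\mathsf Q_t(a)-Y_t$ and $\mathsf V_t-Y_t$ are at least $f/2$, and*

$$\sum_t\log\frac{\mathsf Q_t(a)-Y_t}{\mathsf V_t-Y_t}\le\log\frac{p_T(a)}{p_0(a)}+O(1/L).$$

*Proof.* (i) Decompose

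$$\mathsf V_{t+1}-\mathsf V_t=\sum_a(p_{t+1}-p_t)(a)\mathsf Q_t(a)+\sum_ap_{t+1}(a)(\mathsf Q_{t+1}-\mathsf Q_t)(a).$$

Reweighting by a positive increasing affine function of $\mathsf Q_t$ cannot lower its mean. The first sum is therefore at least $-O(\beta)$.

If $a$ is not live in round $t+1$, then $\mathsf Q_{t+1}(a)=U_{t+1}\ge\mathsf Q_t(a)$. This is an equality within an epoch, and it follows from the definition of $U^{k+1}$ between epochs. If $a$ is live in round $t+1$, it was also live in round $t$, and (5) applies in both rounds.

Induction from the end of the block gives $\mathsf V_{t+1}\ge\mathsf V_t-O(\ell\beta)$. Since $\mathsf V_t$ is bounded, its total variation is $O(1)$. Also $U^{k+1}\ge\mathsf V_{(k+1)m-1}$, so $\mathsf V_t\le U_{t+m}+O(m\ell\beta)$. The second claim follows from $\sum_t(U_{t+m}-U_t)\le2m$.

(ii) Divide the rounds into intervals of length $n=\lceil\sqrt H\rceil$. By (6), the sum of $x_t(\text{stop})$ over an interval is at most $O(L)$. We also have $U_t-\mathsf V_t\le Z\,x_t(\text{stop})_+$. Each full interval thus contains a round with $U_t-\mathsf V_t\le O(L/n)$.

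Such an interval contributes at most $O(L)$ plus $n$ times the variation of $U-\mathsf V$ on it. A final shorter interval contributes $O(n)$. Summing and using (i) proves the claim.

(iii) Liveness gives $U^k\ge F^k$, so the lower bounds follow from (4). For $c\ge0$, the function $u\mapsto\log(\exp(u)-c)$ is concave. The summand for round $t$ is therefore at most $r_tx_t(a)$, where

$$r_t=1+\frac{Y_t-\hat Y_t}{\mathsf V_t-Y_t}.$$

By (i), both $\max_t|r_t-1|$ and the total variation of $r_t$ are $O(\xi)$. Applying (6) and summing by parts gives
$$\sum_tr_tx_t(a)\le\log\frac{p_T(a)}{p_0(a)}+O(\xi L+\beta T).\qquad\square$$

Now fix a policy $\pi$ with budget $B$, and let $w(s)$ be its expected payoff from $s$. Expectations over trajectories refer to $\pi$, and $z$ denotes the node reached at the end of the current block.

We define $\theta(s)$ at boundary nodes, working backwards. At depth $H$, let $\theta=4$. At an earlier boundary, let $\theta(s)$ be the least $\theta\ge\mathbb E[\theta(z)|s]$ such that

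$$U_t(s)\ge w(s)-(1-\kappa)\theta\eta_t\qquad\text{for all }t<T.\tag{7}$$

This condition holds automatically for $t<0$, and it always holds at $\theta=\Theta$. Hence $4\le\theta(s)\le\Theta$. Our aim is to bound $\theta(s_0)$.

Within a block, put $b(s)=\mathbb E[(w(z),\theta(z))|s]$, and define $b(s,a)$ similarly. At the top of a block, the second coordinate of $b(s)$ is the value before the increase required by (7).

Iterating the second candidate in the definition of $U^{k+1}$ gives

$$U_t(s)\ge\mathbb E[U_{t-\ell m}(z)\mid s,a]\qquad\text{for every }a\in A.\tag{8}$$

We combine this with (7) at $z$, using $\kappa\theta\eta_t\ge4f$ and $\ell m/\tau=o(1)$. For every node of the block and $0\le t<T$, we obtain

$$U_t(s)\ge w-\theta\eta_t+3f,\qquad\text{where }(w,\theta)=b(s).\tag{9}$$

Let $\psi(u)=\log(2/u)$ for $u\ge f/(2\Theta)$, and continue $\psi$ by its tangent line below that point. For a sequence $v=(v_t)$, define the potential

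$$\Psi(w,\theta;v)=\theta\Big[\Lambda\tau+\sum_t\psi\Big(\frac{v_t-w+\theta\eta_t}\theta\Big)\Big].$$

The perspective of a convex function is convex, so $\Psi$ is jointly convex in $(w,\theta,v)$. Since $\psi$ is decreasing and Lipschitz,

$$\Psi(b;v)\le\Psi(b;v')+O(1)\sum_t(v'_t-v_t)_+.\tag{10}$$

At boundary nodes, put $\Phi(s)=\Psi(w(s),\theta(s);U(s))$. The arguments of $\psi$ here are at most $2$, so $\Phi(s)\ge\Lambda\tau\,\theta(s)$.

**Lemma 3** (Raising $\theta$). *At the top $s$ of a block, $\Phi(s)\le\Psi(b(s);U(s))$.*

*Proof.* It suffices to show that $\partial_\theta\Psi\le0$ whenever $\mathbb E[\theta(z)|s]\le\theta<\theta(s)$. By (9), all arguments of $\psi$ then lie in its logarithmic range. Put
$$u_t=1-\frac{w-U_t}{\theta\eta_t}>0,\qquad \chi(u)=\frac1u-1+\log u\ge0.$$
Differentiation gives

$$\partial_\theta\Psi=\Lambda\tau+\sum_t(\log2+t/\tau)-\sum_t\chi(u_t)\le\tau(\Lambda+J+J^2)-\sum_t\chi(u_t).$$

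Since (7) fails, some $t^*<T$ has $u_{t^*}<\kappa$. Then $1\ge w-U_{t^*}>3\eta_{t^*}$, so $t^*>\tau$. Because $U_t$ is nondecreasing, for $0\le i\le\tau$ we have

$$u_{t^*-i}\le1-(1-\kappa)\exp(-i/\tau)\le\kappa+i/\tau.$$

The function $\chi$ decreases on $(0,1]$. Therefore

$$\sum_t\chi(u_t)\ge\tau\int_\kappa^1\chi(u)\,du\ge\tau\Big(\log\frac1\kappa-2\Big)=\tau(\Lambda+J^2+J).\qquad\square$$

**Lemma 4** (One Block). *Let $s^\circ$ be the top of a block, let $q$ be the reference chosen there for $\pi$, and put $p_0=(1-\beta)q+\beta/(K+1)$. Let $\mathcal K$ be the sum of $\mathrm{KL}(\pi\|p_0)$ along the trajectory through the block, and let $\mathrm{Var}(s^\circ)=\mathbb E[\|b(z)-b(s^\circ)\|^2\mid s^\circ]$. Then*

$$\Phi(s^\circ)\le\mathbb E\Big[\Big(1+\frac{\mathcal K}{\Lambda\tau}\Big)\Phi(z)\,\Big|\,s^\circ\Big]+O\big(L^2+L^{11}\sqrt H\,\mathrm{Var}(s^\circ)\big).$$

*Proof.* Write $b(s^\circ)=(\bar w,\bar\theta)$. Choose a mode with reference $q$ and with
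$$\hat w\in[\bar w-2\xi,\bar w-\xi],\qquad\hat\theta\in[\bar\theta+\xi,\bar\theta+2\xi].$$
For any $(w,\theta)$ within distance $\xi$ of $b(s^\circ)$, the sequence $w-\theta\eta_t-\hat Y_t$ is monotone and lies in $[0,6\xi]$.

Call a node $s$ *calm* if $\|b(s)-b(s^\circ)\|\le\xi$. Call a pair $(s,a)$ *good* if:

- $s$ is calm;
- $\|b(s,a)-b(s^\circ)\|\le\xi$;
- its successor is calm with probability at least $1-f/(4\ell)$.

Other pairs are *bad*. By (9), calm nodes satisfy $U^k\ge F^k$ in every epoch, since the baseline changes by $o(1)$ within an epoch. A good pair thus has premiums at most $2f/(4\ell)+\beta\le f/\ell$. It is therefore live in all rounds.

At each depth, the mean squared distances of $b(s)$ and $b(s,a)$ from $b(s^\circ)$ are at most $\mathrm{Var}(s^\circ)$. Chebyshev's inequality handles the first two conditions, and a further use of Markov's inequality handles the third. Summing over the block,

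$$\mathbb E[\text{number of bad pairs}]=O\big(\ell^2\xi^{-2}\mathrm{Var}(s^\circ)\big)=O\big(L^{10}\mathrm{Var}(s^\circ)\big).\tag{11}$$

Define
$$G(s)=\Psi(b(s);\mathsf V(s))-\mathbb E[\Phi(z)|s],\qquad G(s,a)=\Psi(b(s,a);\mathsf V(s))-\mathbb E[\Phi(z)|s,a].$$
Then $G(z)=0$, and convexity gives $G(s)\le\sum_a\pi(a|s)G(s,a)$.

*Good pairs.* Apply Lemma 2(iii) with $Y_t=w-\theta\eta_t$, where $(w,\theta)=b(s,a)$. Since $|\theta-\bar\theta|\le\xi$ and $|\log(p_T/p_0)|=O(L)$, we obtain

$$\Psi(b(s,a);\mathsf V(s))\le\Psi(b(s,a);\mathsf Q(s,a))+\bar\theta\log\frac{p_T(a|s)}{p_0(a|s)}+O(1/L).$$

By (5), (10) and Jensen's inequality, the first term on the right is at most $\mathbb E\Psi(b(s');\mathsf V(s'))+O(\beta T)$. Hence

$$G(s,a)\le\bar\theta\log\frac{p_T(a|s)}{p_0(a|s)}+\mathbb E[G(s')|s,a]+O(1/L).\tag{12}$$

*Bad pairs.* Let $\bar U_t=\mathbb E[U_t(z)|s,a]$. By (8),
$$\sum_t(\bar U_t-U_t(s))_+\le\sum_t(\bar U_t-\bar U_{t-\ell m})\le2\ell m.$$
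Jensen's inequality gives $\Psi(b(s,a);\bar U)\le\mathbb E[\Phi(z)|s,a]$. Together with Lemma 2(ii) and (10), this yields $G(s,a)\le O(L\sqrt H)$. Since $|\log(p_T/p_0)|=O(L)$, we may write

$$G(s,a)\le\bar\theta\log\frac{p_T(a|s)}{p_0(a|s)}+O(L\sqrt H).\tag{13}$$

Average (12) and (13) over $a\sim\pi$, using $\sum_a\pi(a)\log(p_T(a)/p_0(a))\le\mathrm{KL}(\pi\|p_0)$. Unroll the resulting inequality until the first bad pair or the end of the block. All accumulated terms are nonnegative, so we may extend their sum over the whole block. By (11),

$$G(s^\circ)\le\bar\theta\,\mathbb E\mathcal K+O\big(\ell/L+L^{11}\sqrt H\,\mathrm{Var}(s^\circ)\big).$$

Lemma 3, Lemma 2(i) and (10) give $\Phi(s^\circ)\le\mathbb E\Phi(z)+G(s^\circ)+O(m)$.

Finally, $\mathcal K=O(\ell L)$ and $\mathbb E|\theta(z)-\bar\theta|\le\xi+\mathrm{Var}(s^\circ)/\xi$. Therefore
$$\bar\theta\,\mathbb E\mathcal K\le\mathbb E[\theta(z)\mathcal K]+O\big(L^2+L^6\mathrm{Var}(s^\circ)\big).$$
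Substituting $\theta(z)\le\Phi(z)/(\Lambda\tau)$ completes the proof. □

*Proof of Theorem 1.* Only part (b) remains. Along the boundary nodes of a trajectory, $w$ is a martingale in $[0,1]$ and $\Theta-\theta$ is a submartingale in $[0,\Theta]$. Telescoping their squares gives
$$\mathbb E\sum_{\text{blocks}}\mathrm{Var}(s^\circ)\le1+\Theta^2.$$
The error terms in Lemma 4 thus have expected sum $O(H/L+L^{11}\sqrt H)=o(\tau)$.

On every trajectory, the quantities $\mathcal K$ sum to at most $B+2\beta H\le B+1$. At depth $H$ we have $\Phi\le4\tau(\Lambda+J+J^2)\le8\Lambda\tau$. Iterating Lemma 4 gives

$$\theta(s_0)\le\frac{\Phi(s_0)}{\Lambda\tau}\le(8+o(1))\exp\Big(\frac B{\Lambda\tau}\Big).$$

By the choices of $\tau$ and $J$,
$$\frac B{\Lambda\tau}\le\frac{JB}{B'}\le J-\frac{J\varepsilon}{2(K+1)}\le J-\log\frac{10}\varepsilon.$$
Now (7) at $t=T-1$ yields $w(s_0)-U\le\theta(s_0)\eta_{T-1}\le(8+o(1))\varepsilon/10\le\varepsilon$. □

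### 5.2 Optimality Results with State Abstraction

**Theorem 2** (Main Theorem). *For every $K\ge2$ and $\varepsilon\in(0,1)$ there is an $H_0$ such that the following holds for all $H\ge H_0$, $\gamma\in(0,1]$ and $D\ge0$. Suppose that $\varphi$ has aggregation error at most $e\le1$ and that $|X|\le H$. Then the planner of Section 4.3 makes at most*

$$K^{|X|}\exp\big(\rho(D)+\varepsilon H\big)$$

*simulator calls in expectation. With probability at least $1-\exp(-H)$, its action $\hat a$ satisfies*

$$E(\hat a)\le eD+\varepsilon H.$$

*Within the same budget, its policy completes the episode with expected return at least $V_0(s_0)-eD-\varepsilon H$.*

*Proof.* We have $B=\rho(D)+H^{3/4}\le KH$, so Theorem 1 applies to each of the $K^{|X|+1}$ runs. This gives the cost bound. It also shows that all runs agree with their ideal versions with probability at least $1-\exp(-H)$.

Consider the run with a map $\sigma$ as in Definition 1 and an optimal first action. We construct a policy $\pi$ with budget $B$ and loss at most $eD+O(H^{3/4})$.

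Number the blocks $0,\dots,n-1$. Let $g_i(\mu)$ be the sum of $g(\mu\gamma^d)$ over the depths $d\ge1$ in block $i$. Put $D_0=D$. At the start of block $i$, let $\mu_i$ maximize

$$P_i(\mu)=\sum_{j\ge i}g_j(\mu)-\mu D_i-\tfrac12\sqrt H\,\mu^2\qquad\text{over }[0,H^{1/4}].$$

Round $\mu_i$ down to a multiple $\hat\mu_i$ of $1/H$, and use the corresponding reference for this block. At each depth $d\ge1$ in the block, $\pi$ plays $\pi_{\hat\mu_i\gamma^d}$. At depth $0$ it copies the reference.

Along the realized trajectory, let $k_i$ be the sum of the divergences in block $i$. Let $\Delta_i\in[0,\ell]$ be the sum over its depths $d\ge1$ of $\gamma^d\,\mathbb E_{a\sim\pi(\cdot|s_d)}\Delta(x_d,a)$, where $x_d$ is the optimal action used at $s_d$. Put $D_{i+1}=D_i-\Delta_i$. By (2) and the monotonicity of $g$,

$$k_i+\mu_i\Delta_i\le g_i(\mu_i)+\ell/H.$$

The function $P_i$ is $\sqrt H$-strongly concave, and $g_i$ is $\ell$-Lipschitz. For every $\mu\in[0,H^{1/4}]$, it follows that

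$$
\begin{aligned}
k_i+P_{i+1}(\mu)&=k_i+P_i(\mu)-g_i(\mu)+\mu\Delta_i\\
&\le P_i(\mu_i)-\tfrac12\sqrt H(\mu-\mu_i)^2+2\ell|\mu-\mu_i|+\ell/H\\
&\le P_i(\mu_i)+2\ell^2/\sqrt H+\ell/H.
\end{aligned}
$$

Sum over the blocks and use $P_0(\mu_0)\le\rho(D)$. On every trajectory,

$$\sum_ik_i+\max_{0\le\mu\le H^{1/4}}\Big\{-\mu D_n-\tfrac12\sqrt H\mu^2\Big\}\le\rho(D)+O(\ell\sqrt H)\le B.$$

Taking $\mu=0$ shows that $\pi$ has budget $B$. Taking $\mu=H^{1/4}$ shows that $\sum_i\Delta_i=D-D_n\le D+O(H^{3/4})$.

Telescoping the Bellman equation, the loss of $\pi$ is
$$\mathbb E\sum_{d<H}\gamma^d\big(V_d(s_d)-Q_d(s_d,a_d)\big)\le e\,\mathbb E\sum_i\Delta_i\le eD+O(H^{3/4}).$$
By Theorem 1(b), the ideal run with the largest output therefore satisfies

$$HU\ge V_0(s_0)-eD-\varepsilon H/2-O(H^{3/4}).$$

By Theorem 1(a), its policy has expected return at least $HU-1$. That policy starts with $\hat a$, so $Q_0(s_0,\hat a)\ge HU-1$ as well. Passing from the ideal to the actual version changes the expected return by at most $H\exp(-H)$. Both guarantees follow. □

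### 5.3 A Matching Lower Bound

**Theorem 3.** *Let $H\ge2$, $\gamma\in(0,1]$, $e\in(0,1]$ and $0<D\le H$. Suppose a planner returns an action with $E(\hat a)<eD$ with probability at least $2/3$ whenever the aggregation error is at most $e$. Then its worst-case expected number of simulator calls is at least $\frac16\exp(\rho(D))$. This holds even for deterministic MDPs with one abstract state.*

*Proof.* The states are the action strings of length at most $H$, and each action appends itself to the string. Strings of length $H$ are absorbing and pay nothing.

Let $M_0$ be the instance with no rewards, and let $N$ be the planner's expected number of calls on it. Some action is returned on $M_0$ with probability at most $1/2$. Call that action $0$.

For $x=(x_1,\dots,x_{H-1})\in A^{H-1}$, define $M_x$ as follows. A trajectory with $a_0=0$ receives the discounted return

$$e\Big(D-\sum_{d=1}^{H-1}\gamma^d\Delta(x_d,a_d)\Big)_+,$$

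paid on its last transition. All other rewards are zero.

At the root, action $0$ is optimal and every other action has error $eD$. At a string of length $d\in[1,H-1]$, action $x_d$ is optimal. Replacing it by $0$ lowers the best discounted return by at most $e\gamma^d$, and so lowers that state's value by at most $e$. If too few steps remain to reach the reward, all values are zero. Thus $\sigma\equiv0$ satisfies Definition 1.

Fix $\mu\ge0$ and choose the $x_d$ independently. With $\lambda_d=\exp(-\mu\gamma^d)$, give each nonzero action probability
$$\min\Big\{\frac1{K-1},\ \frac1{K-(K-1)\lambda_d}\Big\},$$
and give action $0$ the remaining probability. Checking $a=0$ and $a\ne0$ separately gives

$$\mathbb E\,\lambda_d^{\Delta(x_d,a)}\le\max\Big\{\lambda_d,\frac1{K-(K-1)\lambda_d}\Big\}=\exp(-g(\mu\gamma^d)).$$

By Markov's inequality, any fixed transition pays a nonzero reward with probability at most
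$$p=\exp\Big(\mu D-\sum_{d=1}^{H-1}g(\mu\gamma^d)\Big).$$

Run the planner on $M_0$ and $M_x$ with the same random choices. The runs coincide unless the run on $M_0$, which is independent of $x$, queries a transition that pays in $M_x$. The average success probability is therefore at most $1/2+Np$. Hence $N\ge1/(6p)$, and optimizing over $\mu$ proves the theorem. □

**Corollary 1.** *Fix $K\ge2$, $e\in(0,1]$ and $\delta\in(0,1)$, and let $\gamma=1$ and $|X|=o(H)$. The least worst-case expected number of simulator calls that ensures $E(\hat a)\le\delta He$ with probability at least $2/3$ is $\exp((c_K(\delta)+o(1))H)$.*

*Proof.* For $\gamma=1$, we have $\rho(\delta(H-1))=(H-1)\sup_{\nu\ge0}\{g(\nu)-\delta\nu\}$. By concavity, the supremum is attained at
$$\exp(-\nu)=\min\Big\{\frac{K\delta}{(K-1)(1+\delta)},\ \frac1{K-1}\Big\}.$$
Substitution gives the continuous function (1). For the upper bound, apply Theorem 2 with $D=(\delta-\varepsilon/e)H$, and let $\varepsilon\to0$ after $H\to\infty$. For the lower bound, apply Theorem 3 with $D=\delta H+1$. □

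The lower bound uses our normalization of returns to $[0,H]$. If each single reward must lie in $[0,1]$ and $\gamma=1$, the prize can be spread over the last $\lceil eH\rceil$ steps. The proof then applies with horizon $H-\lceil eH\rceil$, so the two exponents still agree in the limit $e\to0$.

## 6. Conclusion

We have determined the exponential rate of simulation needed for each level of performance loss under a state abstraction with bounded aggregation error. For long horizons, the bound $2He$ can be replaced by $\delta He$ for any $\delta\in(0,1)$. This takes exponentially fewer than $K^H$ calls, and no planner achieves a smaller rate.

The results have three limitations. First, the constant $H_0$ is very large, and we make no claim of practical efficiency. Second, because of the term $\varepsilon H$, Theorem 2 improves on the earlier bound when $\Gamma e$ has order $H$, for example when $e$ is fixed and $(1-\gamma)H$ is bounded. Third, the planner restarts the simulator from stored ground states, which trajectory-based search does not require. The subexponential factors, and the corresponding trade-off for abstract actions, remain open.
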